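# Stable Edge Maps for the Discrete Wavelet Transform and the Edge Width Needed to Preserve Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the invertible linear maps that complete a two-channel FIR wavelet transform at an edge of the signal. Such a map may alter $w$ lowpass coefficients and the neighbouring highpass coefficients. It must send each sampled polynomial of degree less than $M$ to a sampled polynomial with zero details.

The first part gives a lower bound for all orthonormal and biorthogonal filter banks supported in $[-L,L]$. When $L\ll w\ll M^2$, the condition number is at least $\exp((1-o(1))M^2/2w)$. Coiflets attain this exponent.

The second part treats orthonormal filters with $L=O(M)$. The least width giving a bounded condition number is $\rho M^{2+o(1)}$, where $\rho$ is an explicit radius of the lowpass filter. A width $O(\rho M^2/\varepsilon)$ gives condition number at most $1+\varepsilon$ for any number of levels. For Daubechies' extremal phase filters the least width has order $M^{7/3}$ under the best alignment, and order $M^3$ when the support is centred.

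The third part concerns exact orthogonality, which is impossible for $M\ge2$. We show that it can be restored by weighting finitely many samples, in the same way at each level, if and only if the orthonormal lowpass filter has vanishing central moments of orders $1,\dots,2M-2$.

## 1. Preliminaries and Concepts

### 1.1. The edge problem.

In Chapter 4 of [5], Fossgaard asks for a treatment of the edges with three properties:

- **P1:** the transform is linear and orthogonal.
- **P2:** the lowpass channel takes polynomials to polynomials, up to the edge.
- **P3:** the highpass coefficients at the edge have vanishing moments.

He gives up **P1** and computes edge matrices for filters of length 6 to 12. Their norms grow quickly with the order. For Daubechies filters the growth is almost confined to the left edge, and for coiflets it is milder. We determine when this growth is unavoidable, how to remove it, and why it depends on the filter.

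The known methods each give up something. The boundary filters of Herley and Vetterli [6] satisfy **P1**, and the extrapolation method of Williams and Amaratunga [14] aims at **P2** and **P3**. Cohen, Daubechies and Vial [1] construct orthonormal bases on an interval with all vanishing moments. Their transform treats sampled polynomials correctly only after a non-orthogonal preconditioning step. We know of no earlier lower bound covering all such schemes, and of no construction whose condition number is bounded independently of the order.

### 1.2. Notation.

Let $H,G,\tilde H,\tilde G$ be real filters vanishing outside $[-L,L]$. Write $H_k=H(\cdot-2k)$, and similarly for the other filters. We assume that $\{H_k,G_k\}$ and $\{\tilde H_k,\tilde G_k\}$ are dual bases of $\ell^2(\mathbf Z)$ and that $\sum H(j)=\sqrt2$. The bank is *orthonormal* if $\tilde H=H$ and $\tilde G=G$. Translating $H$ changes the alignment of the output with the input, so we regard translates as different filters.

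Let $\mathcal P_M$ be the real polynomials of degree less than $M$. Throughout, $M\ge2$ and $G$ annihilates $\mathcal P_M$. This forces $M\le2L$, and $M\le L$ in the orthonormal case [3]. Put

$$m(a)=2^{-1/2}\sum_jH(j)e^{ja},\qquad m_1(a)=2^{-1/2}\sum_jG(j)e^{ja}.$$

We call $\mu=m'(0)$ the *centre* of $H$. A *coiflet of order $N$* is an orthonormal bank with $m(a)=1+O(a^N)$ and $m_1(a)=O(a^N)$, see [4].

On the whole line, a polynomial $p\in\mathcal P_M$ has zero highpass coefficients. Its lowpass coefficients are the values of the polynomial $q=\mathcal Hp$ given by

$$q(k)=\langle p,H_k\rangle=\sqrt2\,(m(D)p)(2k),\qquad D=d/dx .$$

The map $\mathcal H$ preserves degrees, so it is a bijection of $\mathcal P_M$.

The two edges of a long signal can be treated separately, the right one by reversing the filters. We therefore work with signals $\mathbf x=(x(0),x(1),\dots)$.

**Definition.** Let $w\ge4L$. An *edge transform of width $w$* is a linear map $T:\mathbf x\mapsto(\mathbf c,\mathbf d)$, with $\mathbf c=(c_k)_{k\ge0}$, such that:

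1. For $k\ge w$ we have $c_k=\langle\mathbf x,H_k\rangle$ and $d_k=\langle\mathbf x,G_k\rangle$. There are finitely many other outputs, and they depend only on $x(0),\dots,x(2w+L)$.
2. $T$ is invertible on $\ell^2$.
3. $Tp=(\mathcal Hp,0)$ for all $p\in\mathcal P_M$.

Condition 3 expresses **P2** and **P3**. An edge transform of width $w$ also has every larger width, and narrower schemes are included by taking $w=4L$. We write $\kappa(T)=\|T\|\,\|T^{-1}\|$, and $\kappa(w)$ for its infimum over all edge transforms of width $w$. We also set

$$\lambda=\frac{M^2}{w},\qquad \|f\|_n^2=\sum_{j=0}^{n-1}f(j)^2,\qquad \Pi(n)=\prod_{i=1}^{M-1}\frac{n+i}{n-i}.$$

The letter $C$ denotes absolute positive constants.

### 1.3. The idea.

Moving the input by one sample moves the lowpass polynomial by half a sample. So a stable edge transform would let us evaluate a polynomial stably between its grid points. This is impossible on fewer than about $M^2$ points, whatever the filter.

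For orthonormal filters we can also compare the energy of a polynomial before and after filtering. The difference is a quadratic form which does not depend on $w$, and good edge matrices exist once it is small compared with the energy on $w$ points. Its size is governed by the growth of $m$ near the origin.

### 1.4. Polynomials on a grid.

That polynomials bounded on a grid can be as large as $\exp(\text{const}\cdot M^2/n)$ between its $n$ points is due to Coppersmith and Rivlin [2]. We refer to Rakhmanov [12] for sharp forms, and to [11] for the use of this fact in an impossibility theorem on approximation. We need an $\ell^2$ version. Write $\nabla q(x)=q(x+1)-q(x)$.

**Lemma 1.** *Let $n\ge2M$ and $\nu=M^2/n$. For $q\in\mathcal P_M$,*

$$|\nabla^iq(0)|\le\sqrt\nu\,\frac{(2\nu)^i}{i!}\,\|q\|_n,\qquad \sum_i|\nabla^iq(0)|\le\sqrt{\nu\Pi(n)}\,\|q\|_n. \tag{1.1}$$

*Moreover,*

$$\sup_{q\ne0}\frac{q(1/2)^2}{\|q\|_n^2}\ge\frac{\Pi(n)-1}{32(1+2\nu)^3}-4\nu. \tag{1.2}$$

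*Proof.* The discrete Chebyshev polynomials

$$Q_j(x)=\sum_{i=0}^j(-1)^it_{ji}\binom xi,\qquad t_{ji}=\frac{(j+i)!}{(j-i)!\;i!\;(n-1)\cdots(n-i)},$$

are orthogonal on $\{0,\dots,n-1\}$. Their norms are $\|Q_j\|_n^2=n\Pi_j/(2j+1)$, where $\Pi_j=\prod_{i=1}^j\frac{n+i}{n-i}$; see [8, §9.5]. The Chu–Vandermonde identity gives $\sum_it_{ji}=\Pi_j$. For $j<M$ we have

$$t_{j0}=1,\qquad (i+1)t_{j,i+1}\le2\nu\,t_{ji}. \tag{1.3}$$

Since $|\nabla^iQ_j(0)|=t_{ji}$ and $\sum_{j<M}(2j+1)/n=\nu$, both parts of (1.1) follow by expanding $q$ in the $Q_j$ and using Cauchy–Schwarz.

Next, $Q_j(1/2)=2-S_j$ with $S_j=\sum_{i\ge0}|\binom{1/2}i|\,t_{ji}$. We have $|\binom{1/2}i|\ge\frac14(i+1)^{-3/2}$. By (1.3), the mean of $i$ under the weights $t_{ji}/\Pi_j$ is at most $2\nu$. Jensen's inequality gives $S_j\ge\frac14(1+2\nu)^{-3/2}\Pi_j$. As $(2-S)^2\ge S^2/2-4$, the supremum in (1.2) equals

$$\sum_{j<M}\frac{2j+1}{n\Pi_j}Q_j(1/2)^2\ \ge\ \frac1{32(1+2\nu)^3}\sum_{j<M}\frac{2j+1}n\Pi_j-4\nu .$$

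Finally $\frac{2j+1}n\Pi_j\ge\Pi_j-\Pi_{j-1}$ for $j\geq1$, so the last sum is at least $\Pi(n)-1$. $\Box$

## 2. A Lower Bound for All Filter Banks

In this chapter the filters need not be orthonormal.

**Lemma 2.** *Let $T$ be an edge transform of width $w$, and let $n=w+L+1$. For $p\in\mathcal P_M$ and $q=\mathcal Hp$,*

$$\|q\|_w\le\|T\|\,\|p\|_{2w+L+1},\qquad \|p\|_{2w+L+2}\le\|T^{-1}\|\,\|q\|_n. \tag{2.1}$$

*Proof.* Cut $p$ off after the sample $2w+L$. The first $w$ lowpass outputs are still $q(0),\dots,q(w-1)$, and this gives the first inequality.

On the whole line $p=\sum_kq(k)\tilde H_k$. Let $\mathbf x$ be the restriction of $\sum_{k<n}q(k)\tilde H_k$ to $j\ge0$. It has finite support and agrees with $p$ for $j<2n-L=2w+L+2$. Its edge outputs are therefore those of $p$, and its other outputs are given by biorthogonality. Hence

$$T\mathbf x=\big((q(0),\dots,q(n-1),0,0,\dots),\ 0\big), \tag{2.2}$$

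which gives the second inequality. $\Box$

Combining the two inequalities with a shift leads to our first result.

**Theorem 1.** *For every filter bank and every edge transform $T$ of width $w$, with $n=w+L+1$,*

$$\kappa(T)\ \ge\ \frac{\sqrt{\Pi(n)}}{8(1+2M^2/n)^2}\ \ge\ \frac{\exp\big(M(M-1)/2n\big)}{8(1+2M^2/n)^2}.$$

*In particular, a bound on $\kappa(T)$ forces $w$ to be at least of order $M^2$.*

*Proof.* Take $q\in\mathcal P_M$ and $p=\mathcal H^{-1}q$. Then $\mathcal H$ maps $p(\cdot+1)$ to $q(\cdot+\frac12)$. By Lemma 2,

$$|q(1/2)|\le\|T\|\,\|p\|_{2w+L+2}\le\kappa(T)\|q\|_n .$$

Since $\kappa(T)\ge1$, inequality (1.2) gives

$$\Pi(n)\le1+32(1+2\nu)^3(\kappa(T)^2+4\nu)\le64(1+2\nu)^4\kappa(T)^2.$$

For the second bound use $\log\frac{n+i}{n-i}\ge2i/n$. $\Box$

**Remark.** Let $U$ be the orthogonal transform of [1] and $R$ its preconditioner, extended by the identity. Then $(R^{-1}\oplus I)UR$ is an edge transform with $w$ and $L$ of order $M$, and its condition number is at most $\kappa(R)^2$. So $\kappa(R)$ grows exponentially with $M$, for every choice of spectral factor and of orthonormal edge basis.

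## 3. Edge Matrices for Orthonormal Filters

From now on the bank is orthonormal. Then $\|T\|\ge1$ and $\|T^{-1}\|\ge1$, because $TH_k$ is a unit vector for large $k$.

### 3.1. The construction.

Let $\mathcal E$ be the orthogonal complement of $\{H_k,G_k:k\ge w\}$ in $\ell^2$ of the half line. Its elements are supported in $[0,2w+L]$. It contains the coordinate vectors with index less than $2w-L$, and also the $H_k$ with $L\le k<w$.

The orthogonal projection $P$ onto $\mathcal E$ reads only $x(0),\dots,x(2w+L)$, so it may be applied to any sequence. For $p\in\mathcal P_M$ and $q=\mathcal Hp$, put

$$E_{\rm in}=\|Pp\|^2,\qquad E_{\rm out}=\|q\|_w^2,\qquad \Delta[p]=E_{\rm in}-E_{\rm out}.$$

We have $E_{\rm in}\ge\|p\|_w^2$. Increasing $w$ by one adds $q(w)^2$ to both energies, so $\Delta$ does not depend on $w$.

**Lemma 3.**

(a) *Let $\alpha,\beta\ge1$. If $E_{\rm in}\le\alpha^2E_{\rm out}$ and $E_{\rm out}\le\beta^2E_{\rm in}$ on $\mathcal P_M$, then $\kappa(w)\le\alpha\beta$.*

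(b) *Let $\Theta$ be a quadratic form in $x(0),\dots,x(w-1)$ such that $\|\mathbf x\|_*^2=\|\mathbf x\|^2+\Theta[\mathbf x]$ is positive definite. An edge transform of width $w$ with*

$$\|\mathbf x\|_*^2=\|\mathbf c\|_*^2+\|\mathbf d\|^2 \tag{3.1}$$

*exists if and only if*

$$\Theta[\mathcal Hp]-\Theta[p]=\Delta[p]\qquad(p\in\mathcal P_M). \tag{3.2}$$

*Proof.* We define an edge matrix $S:\mathcal E\to\mathbf R^{\dim\mathcal E}$, whose first $w$ outputs are lowpass coefficients and whose other outputs are highpass coefficients. On the $M$-dimensional space $P\mathcal P_M$, set

$$S(Pp)=(q(0),\dots,q(w-1),0,\dots,0).$$

Extend $S$ by an isometry between the orthogonal complements of this space and of its image. Let $T$ consist of $SP$ and the ordinary rows with $k\ge w$. This is an edge transform with $\|T\|\le\beta$ and $\|T^{-1}\|\le\alpha$, which proves (a).

In (b), condition (3.2) says that $S$ is isometric on $P\mathcal P_M$ for the norms in (3.1). The same construction, with complements taken in these norms, gives (3.1). Conversely, the vector $\mathbf x$ in (2.2) is the projection of $p$ for the width $n$. Inserting it in (3.1) gives (3.2). $\Box$

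### 3.2. Computing the energy defect.

A power series $F(a,b)$ defines a quadratic form on $\mathcal P_M$ by

$$F[p]=F(\partial_x,\partial_y)\,p(x)p(y)\big|_{x=y=0}.$$

We call $F$ a *symbol* of this form. Elements of the ideal $\mathcal I=(a^M,b^M)$ give the zero form. This ideal contains all terms of total degree at least $2M-1$.

Write $s=a+b$ and $e_a(j)=e^{aj}$, and extend the inner product bilinearly. A symbol of $\Delta$ is the entire function

$$\langle Pe_a,Pe_b\rangle-2m(a)m(b)\sum_{k=0}^{w-1}e^{2ks}.$$

For $\operatorname{Re}a,\operatorname{Re}b<0$, Parseval's identity shows that it equals

$$\frac{1+e^s-2m(a)m(b)-2m_1(a)m_1(b)e^{2ws}}{1-e^{2s}}. \tag{3.3}$$

The numerator must vanish at $s=0$, so

$$m(a)m(-a)=1-m_1(a)m_1(-a)=1+O(a^{2M}). \tag{3.4}$$

In particular $|m|,|m_1|\le1$ on the imaginary axis. By the maximum principle,

$$|m(a)|,\ |m_1(a)|\le e^{L|a|}. \tag{3.5}$$

We may change the numerator of (3.3) by terms of total degree at least $2M$, provided it still vanishes at $s=0$. Replacing $m_1(a)m_1(b)e^{2ws}$ by $1-m(a)m(-a)$ gives the symbol

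$$\Delta(a,b)=-\frac1{1+e^s}+\Gamma(a,b),\qquad \Gamma(a,b)=2m(a)\,\frac{m(b)-m(-a)}{e^{2s}-1}. \tag{3.6}$$

By (3.4), $m(-D)$ inverts $m(D)$ on $\mathcal P_M$. Hence the form $q\mapsto F[\mathcal H^{-1}q]$ has the symbol

$$F^\flat(a,b)=\tfrac12\,m(-a/2)\,m(-b/2)\,F(a/2,b/2). \tag{3.7}$$

**Lemma 4.** *Let $F$ be holomorphic with $|F|\le B$ on $|a|,|b|\le r$, where $r\le1$. If $F$ has no terms of total degree less than $l_0$, then*

$$|F[p]|\le B\lambda\,\|p\|_w^2\sum_{l\ge l_0}\frac{(8\lambda/r)^l}{l!}.$$

*Proof.* Expand $F=\sum f_{ij}(e^a-1)^i(e^b-1)^j$, so that $F[p]=\sum f_{ij}\nabla^ip(0)\nabla^jp(0)$. Since $|\log(1+z)|\le r$ for $|z|\le r/2$, we have $|f_{ij}|\le B(2/r)^{i+j}$. Now apply (1.1) with $n=w$. $\Box$

Put $A(r)=\max_{|a|\le r}|m(a)|$. For $r\le1$, Cauchy's estimate for $m'$ gives

$$|\Gamma(a,b)|,\ |\Delta(a,b)|\le CA(r)^2/r\qquad(|a|,|b|\le r/2). \tag{3.8}$$

Lemma 4 applied to $\Delta$ bounds $|\Delta[p]|/E_{\rm in}$, and applied to $\Delta^\flat$ it bounds $|\Delta[p]|/E_{\rm out}$. With Lemma 3(a) we obtain:

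**Proposition 1.** *For every orthonormal bank and every $0<r\le1$,*

$$\kappa(w)\le1+CA(r)^4\,\frac\lambda r\,e^{16\lambda/r}.$$

### 3.3. The coiflet case.

For coiflets the term $\Gamma$ is negligible, and the remaining term can be estimated sharply.

**Theorem 2.** *For a coiflet of order at least $M$ and $w\ge500L$,*

$$\kappa(w)\le C\sqrt{(1+\lambda)\,\Pi(w)}.$$

*Along any sequence of such coiflets with $w/L\to\infty$ and $M^2/w\to\infty$,*

$$\log\kappa(w)=(1+o(1))\,\frac{M^2}{2w}.$$

*Proof.* Here $q(k)=\sqrt2\,p(2k)$. The terms of $E_{\rm out}$ with $k<L$ sum to at most $2E_{\rm in}$. The others sum to at most $E_{\rm in}$, by Bessel's inequality for the vectors $H_k\in\mathcal E$. Thus $E_{\rm out}\le3E_{\rm in}$.

As a form in $q$, the defect has the symbol $\frac12\Delta(a/2,b/2)$. In the variables $z=e^a-1$ and $z'=e^b-1$, the first term of (3.6) contributes

$$-\tfrac12\big(1+\sqrt{1+z}\,\sqrt{1+z'}\,\big)^{-1}.$$

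On the open unit bidisc the product of the square roots has positive real part. So this function and its Taylor coefficients are bounded by $\frac12$. By the second part of (1.1), its form is at most $\frac12\lambda\Pi(w)E_{\rm out}$ in absolute value.

The function $\Gamma$ has no terms of degree less than $M-1$. Take $r=M/L$, so that $A(r)\le e^M$, and put $y=8L/w\le e^{-4}$. By (3.8) and Lemma 4, the contribution of $\Gamma$ is at most

$$Ce^{2M}My\sum_{l\ge M-1}\frac{(My)^l}{l!}\,E_{\rm out}\le CMe^{3M}y^ME_{\rm out}\le CE_{\rm out}.$$

Lemma 3(a) gives the first statement. The second follows from the first, from Theorem 1, and from $\log\Pi(n)=\frac{M(M-1)}n(1+O(M^2/n^2))$. $\Box$

The appendix supplies coiflets of every even order with $L=O(M\log M)$. So the exponent in Theorem 1 is the best possible, even among orthonormal filters.

## 4. The Width Needed by a Given Filter

### 4.1. Test polynomials.

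The filter multiplies a decaying exponential $e^{-bx}$ by $m(-b)$. If polynomials approximate this exponential well enough, then an edge transform must do nearly the same.

**Lemma 5.** *Let $T$ be an edge transform of width $w$, and let $M/(8w)\le a\le1/18$. Put*

$$\epsilon=A(18a)\,e^{-\lambda/(32a)},\qquad m_-=\min_{a\le b\le2a}m(-b),\qquad m_+=\max_{a\le b\le2a}|m(-b)|.$$

*Then*

$$\|T\|\ge\frac{m_-}{C(1+\epsilon)},\qquad \|T^{-1}\|\ge\frac1{C(m_++\epsilon)}.$$

*Proof.* Let $W=4w$, and let $\delta(z)$ be the distance from $z\in\mathbf C$ to $[0,W]$. For $0<b\le2a$ and $\tau=bW/2$ we have the expansion

$$e^{-bz}=e^{-\tau}\sum_{j\in\mathbf Z}I_{|j|}(\tau)\,\mathrm{Ch}_{|j|}(1-2z/W).$$

Here $\mathrm{Ch}_j$ are the Chebyshev polynomials. The modified Bessel functions $I_j(\tau)$ are positive and satisfy $\sum I_{|j|}(\tau)e^{ju}=e^{\tau\cosh u}$.

Define $u\ge0$ by $\cosh u=(|z|+|W-z|)/W$. Then $|\mathrm{Ch}_j(1-2z/W)|\le e^{ju}$, and $v=\cosh u-1$ is at most $2\delta(z)/W$. From $\sinh u\le v+\sqrt{2v}$ we get

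$$\cosh(u+t)-1\le4v+2t^2\qquad(0\le t\le1).$$

Take $t=M/(4aW)$. The terms with $|j|\ge M$ then have sum at most

$$2\exp\big(-Mt+\tau(\cosh(u+t)-1)\big)\le2\epsilon_0\,e^{8a\delta(z)},\qquad \epsilon_0=e^{-\lambda/(32a)}.$$

Hence $e^{-az}-e^{-2az}$ is a polynomial of degree less than $M$ plus a remainder $R_0$ with $|R_0(z)|\le4\epsilon_0e^{8a\delta(z)}$. Dividing by $z$,

$$f(z):=\int_a^{2a}e^{-bz}\,db=p(z)+R(z),\qquad R(z)=\frac{R_0(z)-R_0(0)}z,$$

where $p$ is a real polynomial of degree at most $M-2$. Using the maximum principle on $|z|\le1/a$, we get $|R(z)|\le C\epsilon_0e^{8a\delta(z)}/(|z|+1/a)$ for all $z$. It follows that

$$|R(x+y)|\le\frac{C\epsilon_0\,e^{9a|y|}}{x+1/a}\qquad(0\le x\le W,\ y\in\mathbf C).$$

Cauchy's estimate on the circle $|y|=i/(9a)$ gives

$$|R^{(i)}(x)|\le \frac{C\epsilon_0\sqrt{i+1}\,(9a)^i}{x+1/a}.$$

The $i$-th Taylor coefficient of $m$ is at most $A(18a)(18a)^{-i}$. So both $R$ and $m(D)R$ are bounded by $C\epsilon/(x+1/a)$ on $[0,W]$. Their $\ell^2$ norms over the integers of this interval are at most $C\epsilon\sqrt a$.

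For $x\ge0$ we have $ae^{-2ax}\le f(x)\le ae^{-ax}$. Since $aw\ge1/4$, this gives

$$a/10\le\sum_{k=0}^{w-1}f(2k)^2\le\sum_{j\ge0}f(j)^2\le a.$$

Finally, $m(D)f(x)=\int_a^{2a}m(-b)e^{-bx}db$. This is at least $m_-f(x)$, and its absolute value is at most $m_+f(x)$. Inserting $p$ in (2.1) and dividing by $\sqrt a$, we get

$$C^{-1}m_--C\epsilon\le(1+C\epsilon)\|T\|,\qquad C^{-1}-C\epsilon\le C(m_++\epsilon)\|T^{-1}\|.$$

The lemma follows, since both operator norms are at least 1. $\Box$

### 4.2. The general case.

Define the *radius* of the filter as

$$\rho=\min\{t\ge1:\ |m(a)|\le2\ \text{ for all complex }|a|\le1/t\}.$$

By (3.5), $\rho\le2L$.

Suppose that $L\le BM$. By (3.5) and Schwarz's lemma, $|m_1(a)|\le(e^B|a|)^M$ for $|a|\le1$. By (3.4), $m$ then has no zeros in $|a|<e^{-B}$, and there we may write

$$\gamma(a)=\log m(a)=\sum_{j\ge1}\gamma_ja^j,\qquad |\gamma_j|\le2L\,e^{B(j-1)}. \tag{4.1}$$

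The coefficient bound is the Borel–Carathéodory inequality, applied to $\operatorname{Re}\gamma(a)\le L|a|$. For a coiflet of order $M$ with $L\le BM$, Schwarz's lemma applied to $m-1$ gives $\rho\le2e^B$.

**Theorem 3.** *Let the bank be orthonormal.*

(a) *Let $0<\varepsilon\le1$ and $w\ge\max(4L,\ C\rho M^2/\varepsilon)$. There is an edge transform of width $w$ such that, for every $J$, the $J$-level transform obtained by iterating it on the lowpass output has condition number at most $1+\varepsilon$.*

(b) *Fix $B,K,\eta>0$. If $L\le BM$, $\rho\ge M^\eta$ and $\kappa(w)\le K$, then $w/(\rho M^2)$ is bounded below by a positive constant depending only on $B,K,\eta$.*

*Consequently, for fixed $B$ and $K>1$ and all orthonormal banks with $L\le BM$, the least $w$ with $\kappa(w)\le K$ is $\rho M^{2+o(1)}$ as $M\to\infty$.*

*Proof.* (a) On $\mathcal P_M$ define

$$\Theta[q]=\sum_{l\ge1}\Delta[\mathcal H^{-l}q].$$

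By (3.7), the $l$-th term has the symbol

$$2^{-l}\Delta(2^{-l}a,2^{-l}b)\prod_{i=1}^lm(-2^{-i}a)\,m(-2^{-i}b).$$

Schwarz's lemma gives $|m(a)|\le1+3\rho|a|$ for $|a|\le1/\rho$. Hence the products are uniformly bounded on $|a|,|b|\le1/(2\rho)$. By (3.8), the series converges there and its sum is at most $C\rho$. The form $\Theta$ satisfies (3.2), and Lemma 4 gives

$$|\Theta[q]|\le\delta\|q\|_w^2,\qquad \delta=C\rho\lambda e^{16\rho\lambda}\le\varepsilon/3 .$$

Extend $\Theta$ to all signals by evaluating it on the least squares fit from $\mathcal P_M$ to $x(0),\dots,x(w-1)$. Then

$$(1-\delta)\|\mathbf x\|^2\le\|\mathbf x\|_*^2\le(1+\delta)\|\mathbf x\|^2.$$

Take the transform of Lemma 3(b). After $J$ levels,

$$\|\mathbf x\|_*^2=\|\mathbf c^J\|_*^2+\sum_{j=1}^J\|\mathbf d^j\|^2 .$$

The condition number is therefore at most $(1+\delta)/(1-\delta)\le1+\varepsilon$.

(b) Suppose the claim fails. Then there is a sequence of examples with $\rho\lambda\to\infty$. As $\rho\le2BM$, we have $M\to\infty$. Increasing $w$ if necessary, we may assume $w\ge\rho M$ while keeping $\rho\lambda\to\infty$.

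By (4.1) and $\rho\ge M^\eta$, the function $\gamma(z/\rho)$ differs from its Taylor polynomial of degree $\lceil1/\eta\rceil$ by $o(1)$, uniformly on compact sets. It vanishes at $0$, and the maximum of its real part on $|z|\le1$ is $\log2$. By Borel–Carathéodory its coefficients are bounded. Along a subsequence it therefore converges locally uniformly to a nonconstant real polynomial $Y$.

Given $\Lambda$, choose $b\ge1$ so large that $|Y|>\Lambda$ on $[-2b,-b]$. Apply Lemma 5 with $a=b/\rho$. Then $A(18a)$ stays bounded and $\lambda/a\to\infty$, so $\epsilon\to0$. Eventually $m_-\ge e^\Lambda$ or $m_+\le e^{-\Lambda}$. Thus $K\ge e^\Lambda/C$ for every $\Lambda$, a contradiction.

The final statement follows from (a), from (b) when $\rho\ge M^\eta$, and from Theorem 1 when $\rho<M^\eta$. $\Box$

### 4.3. The Daubechies case.

Let $H$ be the extremal phase filter with $M$ vanishing moments, supported at first on $[0,2M-1]$. We recall from [3] that $\sum H(j)z^j$ has no zeros in $|z|<1$, and that for $0\le\xi\le\pi$

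$$|m(i\xi)|^2=\frac{\int_\xi^\pi\sin^{2M-1}u\,du}{\int_0^\pi\sin^{2M-1}u\,du}\ \ge\ \cos^{2M}(\xi/2). \tag{4.2}$$

Put $t=\cot(\xi/2)$ and $\ell(t)=-\log|m(i\xi)|$. Then $\ell\ge0$, and $\ell(t)=O(t^{-2M})$ at infinity. For real $a<0$, Poisson's formula becomes

$$\gamma(a)=\frac{2\tau}\pi\int_0^\infty\frac{\ell(t)\,dt}{1+\tau^2t^2},\qquad\tau=\tanh(a/2).$$

Expanding to third order in $a$ gives

$$\gamma_1=\frac1\pi\int_0^\infty\ell\,dt,\qquad\gamma_2=0,\qquad\gamma_3=-\frac1{12\pi}\int_0^\infty(1+3t^2)\,\ell\,dt\le-\frac{\gamma_1}{12}.$$

By (4.2), $\ell/M\le\frac12\log(1+t^{-2})$, so $0<\gamma_1\le M/2$. Also $\ell/M$ tends to $\log\frac{1+t^2}{2t}$ for $t<1$ and to $0$ for $t>1$. By dominated convergence,

$$\gamma_1/M\to\tfrac12-\tfrac1\pi. \tag{4.3}$$

We refer to Shen and Strang [13] for a full account of the phase of these filters.

A translation changes only $\gamma_1$, and a reversal changes the signs of the odd coefficients. Using (4.1) with $B=2$, every translate of $H$ or of its reversal therefore satisfies

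$$\gamma(a)=\mu a+\gamma_3a^3+O(M|a|^4)\quad(|a|\le r_1),\qquad M/C\le|\gamma_3|\le CM, \tag{4.4}$$

where $r_1=e^{-2}/2$ and $|\mu|\le L$. The linear term can be made small by translating the filter. The cubic term cannot, and it is the source of the exponent $7/3$ below.

**Theorem 4.** *Take any integer translate of the extremal phase Daubechies filter with $M$ vanishing moments, or of its reversal. Let $\mu$ be its centre, let $w\ge4L$, and put*

$$X=\Big(\frac{|\mu|M^2}w\Big)^{1/2}+\Big(\frac{M^7}{w^3}\Big)^{1/4}.$$

*Then*

$$C^{-1}e^{X/C}\le\kappa(w)\le e^{CX}.$$

*Thus, for fixed $K>1$ and $L=O(M)$, the least width with $\kappa(w)\le K$ has order $M^2|\mu|+M^{7/3}$.*

*Proof.* We have $X=(|\mu|\lambda)^{1/2}+(M\lambda^3)^{1/4}$. Put $r_*=\lambda/X$. Then $r_*\le(\lambda/M)^{1/4}\le1$, and

$$X/16\le|\mu|r_*+Mr_*^3\le X. \tag{4.5}$$

By (4.4), $A(r_1r_*)\le e^{CX}$. Proposition 1 with $r=r_1r_*$ gives $\kappa(w)\le1+CXe^{CX}$, which proves the upper bound.

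For the lower bound let $\theta$ be a small absolute constant. The set of $b>0$ where $|\mu|b$ and $|\gamma_3|b^3$ differ by a factor less than 2 is empty or an interval $(b_0,2b_0)$. So we can choose $a\in\{\theta r_*,4\theta r_*\}$ such that $[a,2a]$ misses it. For small $\theta$, (4.4) and (4.5) then give

$$|\gamma(-b)|\ge\tfrac13\big(|\mu|b+|\gamma_3|b^3\big)-CMb^4\ge\theta^3X/C\qquad(a\le b\le2a).$$

In particular $\gamma(-b)$ has constant sign on this interval. For small $\theta$, the number $\epsilon$ of Lemma 5 satisfies

$$\epsilon\le\exp\big(CX-X/(128\theta)\big)\le e^{-X}.$$

Lemma 5 now gives the required bound, for $\|T\|$ if $\gamma(-b)>0$ and for $\|T^{-1}\|$ if $\gamma(-b)<0$.

It remains to check the hypothesis $a\ge M/(8w)$. It holds if $X\le8\theta M$. Since $X\le2M(L/w)^{1/2}$, this can be arranged by first multiplying $w$ by an absolute constant. Doing so does not increase $\kappa(w)$, and it changes $X$ by a bounded factor. $\Box$

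**Remark.** In the filtering diagrams of [5] the support of the filter is centred. By (4.3), this gives $\mu\sim-(\frac12+\frac1\pi)M$ at the left edge, and the opposite value at the right edge. The linear term of $\gamma$ then dominates in the proof above. So $\|T\|$ must blow up on the left, while on the right the proof forces $\|T^{-1}\|$ to blow up. The tables in [5] measure rows of the forward map, and they show the blow-up on the left.

The bound on $\|T\|$ uses only **P2** for degrees up to $M-2$. It therefore applies to the left edge matrices of [5], although these have fewer vanishing moments. Their norms must grow exponentially with $M$.

## 5. Exact Orthogonality

Let $\omega_0,\omega_1,\dots$ be positive weights, all but finitely many equal to 1. We call an edge transform *orthogonal with weights $\omega$* if

$$\sum_j\omega_j\,x(j)^2=\sum_k\omega_k\,c_k^2+\sum_kd_k^2 .$$

Such a transform is orthogonal, at all levels at once, after a pointwise rescaling of the samples near the edge. The choice $\omega\equiv1$ is **P1**.

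**Theorem 5.** *Let the bank be orthonormal, and recall that $M\ge2$.*

(a) *No edge transform, of any width, is orthogonal with $\omega\equiv1$.*

(b) *Some edge transform is orthogonal with some weights if and only if*

$$\sum_jH(j)(j-\mu)^i=0\qquad(1\le i\le2M-2). \tag{5.1}$$

(c) *For a coiflet of order $2M$, such a transform exists for every $w\ge\max(4L,CM^2)$, with $|\omega_j-1|\le CM/\sqrt w$ for all $j$ and $\omega_j=1$ for $j\ge w$.*

*Proof.* Near $0$ write $\log m(a)=\sum\gamma_ja^j$, and let $\gamma^o$ be its odd part. By (3.4), $m=e^{\gamma^o}+O(a^{2M})$. So in (3.3) we may replace $m$ by $e^{\gamma^o}$ and drop the term containing $m_1$. Condition (5.1) says that $\gamma_j=0$ for odd $j$ with $3\le j\le2M-2$.

Given weights, take $w$ so large that $\omega_j=1$ for $j\ge w$. Put

$$\Theta[\mathbf x]=\sum_j(\omega_j-1)x(j)^2,\qquad \Omega(s)=\frac1{1-e^s}+\sum_j(\omega_j-1)e^{js}.$$

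Then $-s\Omega(s)$ is a power series with constant term 1. Define

$$\psi(s)=\log\frac{\Omega(s)}{2\Omega(2s)}=\sum_{j\ge1}\psi_js^j .$$

A symmetric symbol gives the zero form exactly when it lies in $\mathcal I$. Hence (3.2) is equivalent to

$$\Omega(s)-2e^{\gamma^o(a)+\gamma^o(b)}\,\Omega(2s)\in\mathcal I.$$

The left side is an invertible power series times $(\gamma^o(a)+\gamma^o(b)-\psi(s))/s$. So the condition becomes

$$\sum_{j\ \rm odd}\gamma_j\,\frac{a^j+b^j}{a+b}\ -\ \sum_{j\ge1}\psi_j\,(a+b)^{j-1}\in\mathcal I. \tag{5.2}$$

Consider the terms of degree $j-1$. If $2\le j\le2M-2$, at least two consecutive monomials of this degree lie outside $\mathcal I$. Their coefficients in $(a+b)^{j-1}$ are both positive. For odd $j$, their coefficients in $(a^j+b^j)/(a+b)$ have opposite signs. Therefore (5.2) forces $\psi_j=0$, and also $\gamma_j=0$ when $j$ is odd. This proves that (5.1) is necessary.

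For $\omega\equiv1$ we have $\psi(s)=\log\frac{1+e^s}2$. Then $\psi_2=1/8\ne0$, which proves (a).

Now assume (5.1). For $j=1$ and $j=2M-1$, exactly one monomial of degree $j-1$ lies outside $\mathcal I$, and for larger $j$ there is none. So (5.2) holds for suitable $\psi_1$ and $\psi_{2M-1}$, with the other $\psi_j$ equal to zero. This $\psi$ is produced by

$$\Omega_0(s)=-\frac1s\exp\Big(-\sum_j\frac{\psi_js^j}{2^j-1}\Big).$$

The function $F(s)=\Omega_0(s)-1/(1-e^s)$ is holomorphic at $0$. Write it as $\sum F_i(e^s-1)^i$. We need weights with $\Omega=\Omega_0+O(s^{2M-1})$, that is,

$$\sum_{j<w}(\omega_j-1)Q(j)=\sum_iF_i\,\nabla^iQ(0)\qquad(Q\in\mathcal P_{2M-1}).$$

By (1.1), with $2M-1$ in place of $M$, the functional on the right has a representing vector whose $\ell^2$ norm is at most

$$2\sqrt\lambda\sum_{i\le2M-2}|F_i|\,\frac{(8\lambda)^i}{i!}. \tag{5.3}$$

This tends to zero as $w\to\infty$, so the weights are positive for large $w$. Lemma 3(b) completes the proof of (b).

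In case (c) we have $\psi=0$. Then $F(s)=-1/s-1/(1-e^s)$ does not depend on $M$, and $|F_i|\le C2^i$. So (5.3) is at most $C\sqrt\lambda$ when $\lambda\le1$. $\Box$

**Remark.** For $M=2$, condition (5.1) always holds. For the extremal phase Daubechies filters with $M\ge3$ it fails, because $\gamma_3\ne0$.

Moment conditions about a non-integer centre, as in (5.1), were studied in [10]. Positive least squares weights on about $M^2$ equidistant points are known from quadrature, see Wilson [15] and Huybrechs [7]. The ratio of two between the interior order and the edge order also occurs for the diagonal norms of Kreiss and Scherer [9].

## 6. Conclusion

The table compares the filters. The last column gives the order of the least width with bounded condition number. The middle column holds when $w$ is much larger than $L$ and much smaller than that width. The first two rows assume $L=o(M^2)$.

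| Filter | $\log\kappa(w)$ | Width needed |
|---|---|---|
| Any orthonormal or biorthogonal bank | at least $(\frac12-o(1))M^2/w$ | at least $M^2$ |
| Coiflet of order at least $M$ | $(\frac12+o(1))M^2/w$ | $M^2$ |
| Extremal phase Daubechies, aligned at its centre $\mu$ | of order $M^{7/4}w^{-3/4}$ | $M^{7/3}$ |
| Extremal phase Daubechies, support centred | of order $M^{3/2}w^{-1/2}$ | $M^3$ |

For filters of length $O(M)$, edge matrices of the size of the filter cannot satisfy **P2** and **P3** stably as $M$ grows. Wider matrices can, and they come arbitrarily close to **P1** for any number of levels. Theorem 5 and the appendix give, for every $M$, a transform of width $O(M^2)$ which satisfies **P2** and **P3** and is exactly orthogonal with weights close to 1.

We have not determined the constant in the exponent of Theorem 4. Theorem 3 also leaves a factor $M^{o(1)}$ open when $\rho$ is unbounded but grows more slowly than every power of $M$.

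## Appendix. Coiflet Filters of Moderate Length

The short coiflets of [4] were found numerically. For our sharpness statements, somewhat longer filters are enough.

**Proposition 2.** *For every $N\ge1$ there is a coiflet of order $2N$ with $L\le CN\log(2N)$.*

*Proof.* It suffices to find trigonometric polynomials $U,V$, with real Fourier coefficients and degree $O(N\log2N)$, such that

$$|U|^2+|V|^2=2,\qquad U(\theta)=1+O(\theta^{2N}),\qquad V(\theta)=e^{-i\theta/2}+O(\theta^{2N}).$$

Indeed, we may then take $m(i\xi)=\frac12\big(U(2\xi)+e^{i\xi}V(2\xi)\big)$ and $G(j)=(-1)^jH(1-j)$.

*Step 1.* Let $\sigma=\sin^2(\theta/2)$, and let $\beta=4^{-N}\binom{2N}N\ge1/(2\sqrt N)$ be the mean of $\sigma^N$. Then

$$\varphi(\theta)=-\frac\theta2+\frac1{2\beta}\int_0^\theta\sigma^N\,d\theta$$

is an odd trigonometric polynomial. So $e^{i\varphi}=F_0(\sigma)+i\sin\theta\,F_1(\sigma)$, with real entire functions $F_0,F_1$.

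Integrate $d\theta=d\sigma/\sqrt{\sigma(1-\sigma)}$ along rays in the $\sigma$-plane. Since

$$\int_0^{1+1/N}\frac{t^N\,dt}{\sqrt{t|1-t|}}\le\pi\beta+\frac{2e}{\sqrt N},$$

we get $|\varphi|\le C$ for $|\sigma|\le1+1/N$. On the boundary circle $|\sin\theta|\ge2/\sqrt N$, so $|F_0|,|F_1|\le C\sqrt N$ there.

Let $\eta$ be a small absolute constant, to be fixed below. Truncating the Taylor series of $F_0$ and $F_1$ at degree $O(N\log2N)$ gives a trigonometric polynomial $V_0$ such that, for real $\theta$,

$$|V_0-e^{i\varphi}|\le\eta^2N^{-1/2}\sigma^N .$$

*Step 2.* Let $r$ be a real cosine polynomial of degree less than $N$, with $\|r\|_2\le\eta N^{-1/2}$ for the normalized measure. Then $|r|\le\sqrt2\,\eta$. Put $V=V_0(1+\sigma^Nr)$ and

$$\Lambda_r=\sigma^{-N}\log(2-|V|^2)=-2r+O(\eta^2N^{-1/2}+r^2).$$

On the sphere $\|r\|_2=\eta N^{-1/2}$ we have $\langle\Lambda_r,r\rangle\le(-2+C\eta)\|r\|_2^2$, which is negative for small $\eta$. By Brouwer's theorem there is an $r$ for which $\Lambda_r$ is orthogonal to all cosine polynomials of degree less than $N$.

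*Step 3.* The function $\Lambda_r$ is even and real analytic. Hence $\Lambda_r=\Lambda_++\overline{\Lambda_+}$, where $\Lambda_+$ is real analytic, has real Fourier coefficients, and contains only frequencies at least $N$.

Let $U$ be the Fejér–Riesz factor of $2-|V|^2$ that has no zeros in the closed unit disc and is positive at its centre. Both $\log U$ and $\sigma^N\Lambda_+$ extend holomorphically to the disc and are real at the centre. They have the same real part on the circle, so they are equal. Thus $\log U=O(\theta^{2N})$, and $U,V$ have the required properties. $\Box$
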